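# Accelerated Singular Value Thresholding With a Surrogate Monitor: Freezing and a Sharp Threshold at One Half

Claude

*Autonomous unpublished manuscript*

***Abstract*— The accelerated iterative singular value thresholding algorithm (AISVTA) for the modified Schatten-p norm keeps an extrapolated point only if it does not increase a majorizing surrogate. We ask whether such a test is compatible with momentum. Consider noiseless completion of a large, incoherent, well-conditioned matrix of fixed known rank from a fixed random fraction $\pi$ of its entries, with step size $\mu<1$, small smoothing and the rank-adaptive regularization parameter. With high probability, the non-accelerated algorithm converges to the matrix from zero, and so does AISVTA if $\mu\pi>1/2$. If $\mu\pi<1/2$, AISVTA converges to the matrix from no starting point, unless an iterate equals it exactly. If $\mu\pi\le 2/5$, AISVTA started at zero moves at most five times. For a fixed regularization parameter and arbitrary data, let $\rho_-\le\rho_+<1$ be the extreme local contraction factors at a nondegenerate fixed point. We prove that AISVTA converges locally if $\rho_+<1/2$, and freezes at a wrong point for an open set of nearby starts if $\rho_+>1/2$. Finally, the best local rate among all fixed-rank sequences that pass the test is $\max\{2\rho_--1,0\}$.**

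***Index Terms*— Low-rank matrix recovery, modified Schatten-p norm, Nesterov acceleration, majorization-minimization, Halpern iteration, phase transition.**

## I. Introduction

This paper concerns algorithms for the low-rank recovery model

$$\min_X\ \frac12\|\mathcal A(X)-b\|^2+\lambda\sum_i\frac{\sigma_i(X)}{(\sigma_i(X)+\epsilon_i)^{1-p}},\tag{1}$$

where $\mathcal A$ is linear, $0<p<1$ and $\epsilon_1\ge\epsilon_2\ge\dots>0$. The penalty is the modified Schatten-p norm of Zhang *et al.* [1]. Their algorithm ISVTA repeatedly minimizes a surrogate by weighted singular value thresholding [2], [3]. Its accelerated version, AISVTA, adds Nesterov's extrapolation [4] and a monitor that decides whether to keep each candidate. As TABLE I shows, this monitor differs from the usual ones.

TABLE I. MONITORS FOR EXTRAPOLATED STEPS

| Method | Quantity tested | If the test fails |
|---|---|---|
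| Monotone FISTA [5] | objective | stay |
| Monotone APG [6] | objective | take a plain step |
| AISVTA [1] | surrogate | stay |

Not increasing the surrogate is the defining condition of generalized EM and majorization-minimization (MM) algorithms [7]. It implies descent of the majorized function, although convergence to a stationary point requires more [8]. Two lines of work come close to AISVTA, but neither determines its behavior:

- MM steps can locally be lengthened by a factor up to two while retaining descent [9]–[11]. These results concern over-relaxation. They do not cover a momentum sequence that keeps evolving while its proposals are refused.
- Linearization explains the oscillation and the local rate of FISTA [12]–[14]. The surrogate monitor turns the linearized method into a system whose switching depends on its state, and those analyses do not apply to it.

We therefore ask: *when does a surrogate monitor let a momentum method reach the solution, and how much acceleration does it permit?* The contributions are as follows.

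- For fixed $\lambda$, the threshold for local convergence of AISVTA at a nondegenerate attracting fixed point is $\rho_+=1/2$, where $\rho_+$ is the local rate of ISVTA. Under further conditions on the local spectrum, AISVTA converges to that point from no start, barring an exact hit (Theorem 1).
- At such a point we find the optimal rate over all fixed-rank sequences that pass the monitor. It depends on the fastest mode of ISVTA, whereas over-relaxation is limited by the slowest (Theorem 2).
- For the rank-adaptive parameter of [1], with noiseless, nearly isotropic measurements and small smoothing, we prove a phase transition from the starting point zero (Theorem 3). It applies to random matrix completion and to Gaussian measurements.

The mechanism is that a string of rejected steps is a Halpern iteration [15] anchored at the last accepted point. Near a solution, the candidates therefore converge to it. If the surrogate is more than twice as curved as the function it majorizes, the monitor refuses the solution itself. A different relation between the Halpern and Nesterov schemes is studied in [16].

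The main text of [1] asserts that cluster points of AISVTA are stationary. Theorem 1 shows that this fails in general for the printed iteration. We have not examined the supplement of [1], where the formal hypotheses appear, or the code used for its experiments.

Section II states the algorithms. Section III analyzes their linearization. Section IV proves the main theorems, Section V applies them to random measurements, and Section VI concludes.

## II. Problem Formulation

### A. ISVTA and AISVTA

Unless another inner product is specified, $\|\cdot\|$ is the Frobenius norm. The operator norm is $\|\cdot\|_2$. Fix $0<\mu<1/\|\mathcal A\|_2^2$, and put

$$w_i(X)=(\sigma_i(X)+\epsilon_i)^{p-1},\qquad \mathcal B(X)=X-\mu\mathcal A^*(\mathcal A(X)-b).$$

Up to terms that do not involve $Z$, the surrogate of [1] is

$$\mathcal H(Z,X)=\frac12\|Z-\mathcal B(X)\|^2+\lambda\mu\sum_iw_i(X)\sigma_i(Z).$$

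The weights are nondecreasing in $i$. Hence a global minimizer $G(X)$ of $\mathcal H(\cdot,X)$ is obtained by replacing the singular values of $\mathcal B(X)$ with $(\sigma_i(\mathcal B(X))-\lambda\mu w_i(X))_+$ [2], [3]. ISVTA is the iteration $X^{k+1}=G(X^k)$.

The monitor uses the sign of $\Delta(Z,X)=2[\mathcal H(Z,X)-\mathcal H(X,X)]$, that is,

$$\Delta(Z,X)=\|Z-X\|^2+2\mu\langle\mathcal A(X)-b,\mathcal A(Z-X)\rangle+2\lambda\mu\sum_iw_i(X)\big(\sigma_i(Z)-\sigma_i(X)\big).\tag{2}$$

Let $t_0=1$ and $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$, and put $\theta_k=t_k/t_{k+1}$ and $\beta_k=(t_k-1)/t_{k+1}$. Equations (18)–(21) of [1] then read as follows.

> **Algorithm 1 (AISVTA).** Set $T^0=X^0$. At step $k=0,1,\dots$, compute the candidate $Z^{k+1}=G(T^k)$.
>
> - *Accept* if $\Delta(Z^{k+1},X^k)\le0$: set $X^{k+1}=Z^{k+1}$ and $T^{k+1}=Z^{k+1}+\beta_k(Z^{k+1}-X^k)$.
> - *Reject* otherwise: set $X^{k+1}=X^k$ and $T^{k+1}=\theta_kZ^{k+1}+(1-\theta_k)X^k$.

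We evaluate the weights of the candidate at $T^k$ and resolve ties in its favor. In particular, step 0 is always accepted. We say that AISVTA *freezes* if it accepts only finitely many steps.

We have $\theta_k^2=1-1/t_{k+1}$, $\beta_k=\theta_k(1-1/t_k)$ and $t_k\sim k/2$. Thus both sequences increase to 1, and $1-\theta_k\sim1/k$. Moreover $\beta_0=0$, and all other coefficients exceed $1/4$.

The parameter $\lambda$ is either fixed or chosen by the rank-adaptive rule [1, (17)]:

$$\lambda_k\mu=\sigma_{r+1}(\mathcal B(T^k))\,\big(\sigma_{r+1}(T^k)+\epsilon_{r+1}\big)^{1-p}.\tag{3}$$

In the latter case $\lambda_k$ is used in both $G$ and $\Delta$, and ISVTA uses $X^k$ in place of $T^k$. Under (3), $G(T)$ has rank at most $r$ and $\|G(T)-\mathcal B(T)\|_2\le\sigma_{r+1}(\mathcal B(T))$.

### B. Geometry Near a Low-Rank Matrix

Let $X^*\in\mathbb R^{n_1\times n_2}$ have rank $r$, where $1\le r<\min(n_1,n_2)$, and let $\sigma=\sigma_r(X^*)$. Let $P_U$ and $P_V$ project onto its column and row spaces, and put $P^\perp Y=(I-P_U)Y(I-P_V)$. Then $P=I-P^\perp$ projects onto the tangent space $\mathcal T$ of the rank-$r$ manifold $\mathcal M$. Write $\Pi_r$ for a best rank-$r$ approximation. Estimates of the following kind are standard; see [17].

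*Proposition 1:* If $\operatorname{rank}W\le r$ and $\|W-X^*\|\le\sigma/2$, then $\|P^\perp W\|\le2\|W-X^*\|^2/\sigma$. If $\|Y\|\le\sigma/4$, then
$$\|\Pi_r(X^*+Y)-X^*-PY\|\le12\|Y\|^2/\sigma.$$

*Proof:* Put $E=W-X^*$. Then $P^\perp W=(I-P_U)EW^+E(I-P_V)$ and $\|W^+\|_2\le2/\sigma$, which gives the first bound.

For the second, take $W=\Pi_r(X^*+Y)$ and $R=Y-E$, so that $\|R\|\le\|Y\|$ and $\|E\|\le2\|Y\|$. Since $W^TR=0$, we have $(X^*)^TR=-E^TR$, and hence $\|P_UR\|\le\|E\|\|R\|/\sigma$. The same bound holds for $\|RP_V\|$. Now use $E-PY=P^\perp E-PR$. ■

Define the errors

$$x_k=X^k-X^*,\quad y_k=T^k-X^*,\quad z_k=Z^k-X^*,\quad s_k=\|x_k\|+\|y_k\|.$$

Call step $k$ *regular* if $T^k=X^k+\gamma(W-X^k)$, where $X^k$ and $W$ have rank at most $r$ and $1/4\le|\gamma|\le1$. Step $k\ge2$ is regular whenever $X^{k-1}$ and $Z^k$ have rank at most $r$. Step 1 is regular whenever $X^1$ does, because $T^1=X^1$.

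At a regular step $\|W-X^*\|\le5s_k$, so Proposition 1 gives

$$\|P^\perp x_k\|+\|P^\perp y_k\|\le56s_k^2/\sigma\qquad\text{if }s_k\le\sigma/10.\tag{4}$$

## III. The Linearized Algorithm

Let $M$ be a self-adjoint operator on a real Hilbert space, with spectrum in $[m_-,m_+]\subset[0,1)$. Put $L=I-M$. For vectors $x,z$ and $d=z-x$, define

$$\begin{aligned}q(x,z)&=\|d\|^2+2\langle Lx,d\rangle\\&=\|z-Mx\|^2-\|Lx\|^2\\&=\langle Lz,z\rangle-\langle Lx,x\rangle+\langle Md,d\rangle.\end{aligned}\tag{5}$$

In Section IV, $M$ will be the linear part of $G$, and $q$ the quadratic part of $\Delta$. We have $q(x,0)=\langle(2M-I)x,x\rangle$, and

$$q(x,z)\le0\quad\Longrightarrow\quad\|z\|\ge\|Mx\|-\|Lx\|\ge(2m_--1)\|x\|.\tag{6}$$

*Definition 1:* Let $0\le\eta\le1$. An *$\eta$-run* is a sequence $(x_k,y_k,z_{k+1})$, indexed by consecutive integers, with each step labeled accepted or rejected, such that:

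- $(x_{k+1},y_{k+1})$ is given by the corresponding update of Algorithm 1;
- $\|z_{k+1}-My_k\|\le\eta s_k$, where $s_k=\|x_k\|+\|y_k\|$;
- $q(x_k,z_{k+1})\le\eta s_k^2$ at accepted steps, and $q(x_k,z_{k+1})\ge-\eta s_k^2$ at rejected steps.

An *exact run* is an infinite $0$-run. For exact runs we also allow the limiting coefficients $\beta_k\equiv\theta_k\equiv1$.

Every run satisfies $s_{k+1}\le7s_k$.

*Proposition 2:* Consider an exact run.

(i) We have $z_k\to0$ and $y_k\to0$. If infinitely many steps are accepted, or if $m_+<1/2$, then also $x_k\to0$.

(ii) Suppose that $\beta_k\equiv\theta_k\equiv1$, that the initial $x_k$ is nonzero, and that

$$m_-=m_+>1/2\qquad\text{or}\qquad m_-\ge10/11.\tag{7}$$

Then only finitely many steps are accepted.

*Proof:* (i) Put $d_k=z_{k+1}-x_k$. By the last form of (5), $\langle Lx_k,x_k\rangle$ is nonincreasing, and $\langle Md_k,d_k\rangle$ is summable over accepted steps. Hence $x_k$ is bounded, and $Md_k\to0$ along accepted steps.

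After an acceptance, $z_{k+2}=Mz_{k+1}+\beta_kMd_k$. After a rejection, $z_{k+2}=\theta_kMz_{k+1}+(1-\theta_k)Mx_k$. Thus $\|z_{k+2}\|\le m_+\|z_{k+1}\|+o(1)$, and $z_k\to0$.

With infinitely many acceptances, $x_k\to0$ and then $y_k\to0$. Otherwise $x_k$ is eventually a constant $x$, and the rejection update gives $y_k\to0$. The rejections also give $q(x,0)\ge0$, which forces $x=0$ when $m_+<1/2$.

(ii) Suppose infinitely many steps are accepted. Let $u_0$ be the initial iterate, and let $u_1,u_2,\dots$ be the accepted candidates. They are nonzero by (6). A rejection simply replaces $y$ by $My$, so

$$u_{j+1}=M^{\ell_j}(2u_j-u_{j-1}),\qquad \ell_j\ge1,\qquad q(u_{j-1},u_j)\le0.\tag{8}$$

*Case $M=mI$ with $m>1/2$.* All $u_j$ lie in the span of $u_0$ and $u_1$, which we embed isometrically in $\mathbb C$. Put $\omega_j=u_{j-1}/u_j-1$ and $c=(2m-1)/(2-2m)>0$. Then (8) becomes

$$m^{\ell_j}(1+\omega_{j+1})(1-\omega_j)=1,\qquad\operatorname{Re}\omega_j\ge c|\omega_j|^2.$$

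It follows that $|\omega_j|\le1/c$ and $0\le\operatorname{Re}\omega_j<1$. Let $g_j=|\operatorname{Im}\omega_j|/(1+\operatorname{Re}\omega_j)$. Comparing arguments in the equation gives

$$g_{j+1}=g_j\,\frac{1+\operatorname{Re}\omega_j}{1-\operatorname{Re}\omega_j}.$$

If $g_1>0$, then $g_j$ is nondecreasing and bounded, so $\operatorname{Re}\omega_j\to0$. Then $\omega_j\to0$ and $g_j\to0$, a contradiction.

If $g_1=0$, all $\omega_j$ are real, and
$$1+\omega_{j+1}\ge\frac1{m(1-\omega_j)}\ge\frac{1+\omega_j}m.$$
This contradicts boundedness.

*Case $m_-\ge10/11$.* Use the inner product defined by $\Lambda=I-4L\succ0$. Put $d=u_j-u_{j-1}$ and $y=u_j+d$. Then

$$0\ge q(u_{j-1},u_j)=\|d\|_\Lambda^2+2\langle\Lambda^{-1}Ly,d\rangle_\Lambda,$$

so $\|d\|_\Lambda\le2\|\Lambda^{-1}Ly\|_\Lambda$. For $0\le\alpha\le1/11$ we have $8\alpha^2/(1-4\alpha)^2\le1-(1-\alpha)^2$. The spectral theorem therefore gives $2\|d\|_\Lambda^2\le\|y\|_\Lambda^2-\|My\|_\Lambda^2$. By (8) and the parallelogram law,

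$$\|u_{j+1}\|_\Lambda^2\le\|My\|_\Lambda^2\le\|y\|_\Lambda^2-2\|d\|_\Lambda^2=2\|u_j\|_\Lambda^2-\|u_{j-1}\|_\Lambda^2.$$

An infinite positive concave sequence is nondecreasing. This contradicts $u_j\to0$. ■

The next statement gives a region in which every step is rejected, even in the presence of errors.

*Proposition 3:* Let $0<c\le1$. Suppose that at step $k$ of an $\eta$-run we have $x_k\ne0$ and

$$q(x_k,0)\ge c\|x_k\|^2,\quad\|y_k\|\le\frac c4\|x_k\|,\quad\max\{\eta,1-\theta_k\}\le\frac{(1-m_+)c}{12}.\tag{9}$$

Then (9) persists, and every step from $k$ on is rejected.

*Proof:* We have $s_k\le2\|x_k\|$, so $\|z_{k+1}\|\le(m_+c/4+2\eta)\|x_k\|\le c\|x_k\|/4$. Hence

$$q(x_k,z_{k+1})\ge q(x_k,0)-2\|x_k\|\|z_{k+1}\|\ge\frac c2\|x_k\|^2>\eta s_k^2.$$

The step is therefore rejected, and $\|y_{k+1}\|\le(m_+c/4+2\eta+1-\theta_k)\|x_k\|\le c\|x_k\|/4$. ■

*Proposition 4:* The constants below depend only on $m_-$ and $m_+$.

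(i) If $m_+<1/2$, there are $\eta>0$ and $\ell\ge1$ such that every $\eta$-run with steps $k,\dots,k+\ell$ satisfies $\min_{1\le j\le\ell}s_{k+j}\le s_k/2$.

(ii) If (7) holds, there is $\eta>0$ such that every infinite $\eta$-run with all $x_k\ne0$ has finitely many accepted steps.

*Proof:* Consider $\eta_n$-runs with $\eta_n\to0$ and lengths tending to infinity. Scale each so that $s=1$ at its first step, and number the steps from there. Take limits along a free ultrafilter, in the ultraproduct of the Hilbert spaces. Every vector has a limit because $s_{k+1}\le7s_k$. The labels stabilize, and the operators define a self-adjoint operator with spectrum in $[m_-,m_+]$. The limit is an exact run. It has $\beta_k\equiv\theta_k\equiv1$ if the original starting indices tend to infinity.

(i) If the claim fails, this construction gives an exact run with $s_k\ge1/2$ throughout. That contradicts Proposition 2(i).

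(ii) If the claim fails, take counterexamples with $\eta_n\to0$, and start the $n$th at an accepted step of index at least $n$. In the limit, the first step satisfies $q(x,My)\le0$ and $\|x\|+\|y\|=1$. Since $M$ is invertible, $x\ne0$.

By Proposition 2 and (6), the limit run eventually has a constant nonzero $x_k$, while $y_k\to0$. Hence some of the counterexamples reach (9) with $c=2m_--1$. By Proposition 3 they accept only finitely many steps, a contradiction. ■

## IV. Convergence Analysis

### A. Fixed Regularization Parameter

Let $\lambda>0$ be fixed, and let $\mathcal A$ and $b$ be arbitrary. Call a rank-$r$ fixed point $X^*=G(X^*)$ *nondegenerate* if $B^*=\mathcal B(X^*)$ satisfies

$$\sigma_1(B^*)>\dots>\sigma_{r+1}(B^*),\qquad\sigma_{r+1}(B^*)<\lambda\mu\,\epsilon_{r+1}^{p-1}.$$

The nonzero singular values of $X^*$ are then distinct. Near $X^*$, the map $G$ is smooth and takes values in $\mathcal M$. Let $M$ be the restriction of $DG(X^*)$ to $\mathcal T$.

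*Proposition 5:* There is an inner product on $\mathcal T$ in which $M$ is self-adjoint and positive semidefinite, and in which

$$\Delta(Z,X)=q(x,z)+O\big((\|x\|+\|z\|)^3\big)\tag{10}$$

for $X,Z\in\mathcal M$ near $X^*$. Here $x=P(X-X^*)$ and $z=P(Z-X^*)$ are local coordinates on $\mathcal M$.

*Proof:* Let $H$ be the Hessian of $\mathcal H(\cdot,X^*)$ at its minimizer $X^*$, in these coordinates. Then $H\succeq0$. Replace $B^*$ by $B^*+tE$ with $E\in\mathcal T$, keeping the weights fixed. The minimizer $z(t)$ is smooth in $t$, and differentiating its stationarity condition gives $Hz'(0)=E$. Thus $H$ is onto, and $H\succ0$.

Define
$$\Phi(X)=\frac\mu2\|\mathcal A(X)-b\|^2+\frac{\lambda\mu}p\sum_i(\sigma_i(X)+\epsilon_i)^p.$$

By concavity and $\mu\|\mathcal A\|_2^2<1$, the function $\frac12\Delta(Z,X)-\Phi(Z)+\Phi(X)$ is nonnegative, as in [2]. It is smooth on $\mathcal M\times\mathcal M$ near $(X^*,X^*)$ and vanishes when $Z=X$. Its Taylor expansion therefore has no linear term, and its quadratic term is a positive semidefinite form in $d=z-x$.

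Setting $X=X^*$ shows that $\Phi$ is stationary on $\mathcal M$ at $X^*$. It also identifies that form as $\frac12\langle(H-S)d,d\rangle$, where $S$ is the Hessian of $\Phi$. Hence

$$\Delta=\langle Hd,d\rangle+2\langle Sx,d\rangle+O\big((\|x\|+\|z\|)^3\big).$$

Stationarity in $z$ gives $M=H^{-1}(H-S)$. The inner product $\langle H\cdot,\cdot\rangle$ has the required properties. ■

Let $\rho_-$ and $\rho_+$ be the extreme eigenvalues of $M$. Since $DG(X^*)$ maps into $\mathcal T$, its spectral radius is $\rho_+$. We call $X^*$ *attracting* if $\rho_+<1$. In that case $G$ is a local contraction in some norm, so ISVTA converges locally and $X^*$ is an isolated fixed point.

*Theorem 1:* Let $X^*$ be a nondegenerate attracting fixed point.

(i) If $\rho_+<1/2$, AISVTA converges R-linearly to $X^*$ from every sufficiently close start.

(ii) If $\rho_+>1/2$, every neighborhood of $X^*$ contains a nonempty open set of starts from which AISVTA freezes at a point that is not fixed by $G$.

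(iii) For each $m\in(1/2,1)$ there is $\eta(m)>0$, depending only on $m$, for which the following holds. Suppose that $\rho_-\ge10/11$, or that all eigenvalues of $M$ are within $\eta(m)$ of some such $m$. Then, for every start, $X^k\to X^*$ is possible only if some $X^k$ equals $X^*$.

*Proof:* Extend the inner product of Proposition 5 by the Frobenius product on $\mathcal T^\perp$, and extend $M$ there by $\rho_+I$. By (4), (10) and smoothness of $G$, regular steps with small $s_k$ satisfy Definition 1 with $\eta=O(s_k)$. If $X^0$ is close to $X^*$, all steps $k\ge1$ are regular as long as the iteration stays near $X^*$.

(i) Take $\eta$ and $\ell$ from Proposition 4(i). If $s_k$ is small enough, the bound $s_{k+1}\le7s_k$ shows that the next $\ell$ steps form an $\eta$-run. So $s_k$ is halved within $\ell$ steps. Repeat the argument.

(ii) Let $v\in\mathcal T$ be a unit eigenvector for $\rho_+$. We claim that the conclusion holds whenever $x_0\neq0$ is small enough and its direction is close enough to $v$.

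Otherwise, take a sequence of counterexamples with $x_0\to0$ and $x_0/\|x_0\|\to v$. Divide each trajectory by $\|x_0\|$. A subsequence converges step by step to an exact run on the line $\mathbb Rv$, with $x_1=y_1=\rho_+v$.

Apply (6) and Proposition 4(ii) on this line. The limit run eventually has a constant nonzero $x_k$, and $y_k\to0$. Thus late members of the sequence reach (9) with $c=\rho_+-1/2$.

Under (9) we have $s_k\le2\|x_k\|$, so the local estimates remain valid, and these trajectories freeze. Their final points differ from $X^*$ and tend to it, so they are not fixed points. This is a contradiction.

(iii) Suppose that $X^k\to X^*$ with all $x_k\ne0$. Then infinitely many steps are accepted.

After a sufficiently late acceptance, $X^k$ and $T^k$ lie in any prescribed small ball about $X^*$, in the norm for which $G$ is a contraction. Rejected steps keep them there, by convexity of the ball. Hence $s_k\to0$, all late candidates have rank $r$, and all late steps are regular.

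For every $\eta>0$, some tail of the trajectory is therefore an $\eta$-run. If $\rho_-\ge10/11$, this contradicts Proposition 4(ii). In the other case, an $\eta$-run for an operator within $\eta$ of $mI$ is a $7\eta$-run for $mI$, and the same proposition applies. ■

The final points in (ii) are not stationary on $\mathcal M$ for $\Phi$, because $S\succ0$. Nor are they stationary on $\mathcal M$ for (1). Indeed, $\mu$ times that objective differs from $\Phi$ by a function whose derivative in $\sigma_1$ is $\lambda\mu(p-1)\sigma_1(\sigma_1+\epsilon_1)^{p-2}\ne0$. Its gradient on $\mathcal M$ therefore does not vanish near $X^*$.

The proof of (iii) uses only a tail of the iteration. It thus also covers continuation schemes in which $\lambda$ is eventually constant.

### B. The Best Rate Allowed by the Monitor

We next allow arbitrary candidates. Call a sequence in $\mathcal M$ *admissible* if $\Delta(X^{k+1},X^k)\le0$ for every $k$. We use the coordinates and the norm of Proposition 5.

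*Theorem 2:* Let $X^*$ be a nondegenerate attracting fixed point. Every admissible sequence that converges to $X^*$ without reaching it satisfies

$$\liminf_k\frac{\|x_{k+1}\|}{\|x_k\|}\ge2\rho_--1.$$

Conversely, let $\varrho\in[0,1)$ and $\varrho>2\rho_--1$. Every point of $\mathcal M$ close enough to $X^*$ starts an admissible sequence with $x_{k+1}=\varrho x_k$ for all large $k$.

*Proof:* For the lower bound we may assume $\|x_{k+1}\|\le\|x_k\|$. Then (5) and (10) give $\|x_{k+1}-Mx_k\|\le\|Lx_k\|+o(\|x_k\|)$, and we conclude as in (6).

For the converse, call a step $x\to z$ strict if $q(x,z)<0$. Let $v$ be a unit eigenvector for $\rho_-$. The open cone $\mathcal C=\{x:q(x,\varrho x)<0\}$ contains $\pm v$, because $q(v,\varrho v)=(1-\varrho)(2\rho_--1-\varrho)$.

The strict steps from a unit vector fill a nonempty open ball. One of them therefore leads to a point $\alpha v+u$ with $\alpha\ne0$ and $u\perp v$. The step $\alpha v+u\to\alpha v+Mu$ has $q=-\|Lu\|^2$, so it is strict unless $u=0$. Repeating it reaches $\mathcal C$ in finitely many strict steps. From there, multiply repeatedly by $\varrho$.

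Such a chain remains strict when its first point is slightly perturbed. By compactness, finitely many chains serve the whole unit sphere, with a uniform relative margin. After scaling them down, this margin exceeds the cubic error in (10). ■

The sequences in the converse use knowledge of $X^*$. They establish sharpness and are not proposed as an algorithm.

When all eigenvalues of $M$ equal $1-a$ with $a<1/2$, no admissible sequence improves the asymptotic iteration count of ISVTA by more than $\log(1-2a)/\log(1-a)$. This factor tends to 2 as $a\to0$.

The proofs of Theorems 1 and 2 use the matrix structure only to obtain the local expansions. They also apply to any smooth MM scheme in a Euclidean space whose surrogate minimizer depends smoothly on the current point and has a positive definite Hessian.

### C. Rank-Adaptive Regularization Parameter

Now let $b=\mathcal A(X^*)$ with $\operatorname{rank}X^*=r$, and use rule (3). Put $\mathcal N=\mu\mathcal A^*\mathcal A$, so that $0\preceq\mathcal N\preceq I$. We assume that $\mathcal N$ acts approximately as a scalar $a$ at $X^*$, and that the smoothing is small:

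$$\|P\mathcal NP-aP\|_2\le\delta,\qquad\|\mathcal N(X^*)-aX^*\|_2\le\delta\sigma,\qquad\epsilon_{r+1}\le\delta\sigma.\tag{11}$$

*Theorem 3:* Fix $r$, $p$, $\chi\ge1$ and $a\in(0,1)\setminus\{1/2\}$. There is $\delta>0$, independent of the matrix size, such that (11) and $\|X^*\|\le\chi\sigma$ imply the following.

(i) ISVTA started at zero converges linearly to $X^*$.

(ii) If $a>1/2$, AISVTA started at zero converges R-linearly to $X^*$.

(iii) If $a<1/2$, then for every start, the AISVTA iterates can converge to $X^*$ only if some $X^k$ equals $X^*$.

(iv) If $a<1/2$, AISVTA started at zero accepts at most $K(a)$ steps, where $K(a)$ depends only on $a$. Its final iterate $\bar X$ satisfies
$$\|\bar X-X^*\|\ge(1-2a)^{K(a)}\|X^*\|,$$
and the rejected candidates satisfy $\|Z^k-X^*\|=\Theta(1/k)$. For $a\le2/5$ one may take $K(a)=5$.

*Proof:* Scale $X^*$, the iterates and $\epsilon$ so that $\sigma=1$. Put $m=1-a$, and define $q$ with $M=mI$.

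*Step 1: local estimates.* Let $T=X^*+y$ with $\|y\|\le\xi\le1/10$. Then $\mathcal B(T)=X^*+(I-\mathcal N)y$, so (3) gives

$$\lambda\mu\le(\xi+\delta)^{1-p}\|y\|.\tag{12}$$

Since $w_i(T)\le2$ for $i\le r$, we have $\|G(T)-\Pi_r\mathcal B(T)\|\le2\sqrt r\lambda\mu$. Proposition 1 and (11) now yield

$$\|G(T)-X^*-my\|\le\kappa\|y\|+2\|P^\perp y\|,\qquad\kappa=12\xi+\delta+2\sqrt r(\xi+\delta)^{1-p}.\tag{13}$$

Under (3), every step $k\ge1$ is regular. Suppose that $s_k\le\xi$. By (12) and Mirsky's inequality, the last term of (2) has magnitude at most $4\sqrt r(\xi+\delta)^{1-p}s_k\|z_{k+1}-x_k\|$. By (4), Proposition 1 and (11), the other terms sum to $q(x_k,z_{k+1})+O((\delta+\xi)s_k^2)$ when $\xi$ and $\delta$ are small.

Consequently, for any $\eta>0$ we can choose $\xi$ and $\delta$, independently of the matrix size, so that steps $k\ge1$ with $s_k\le\xi$ satisfy Definition 1.

*Step 2: proof of (iii).* Take $\eta\le a/2$ as in Proposition 4(ii). Suppose that $x_k\to0$ with all $x_k\ne0$. There are infinitely many acceptances, and $s_k$ is arbitrarily small after a late one.

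At the following rejected steps, $m+2\eta\le1$ gives $\|y_{k+1}\|\le\max\{\|x_k\|,\|y_k\|\}$. Hence a tail of the trajectory is an infinite $\eta$-run. This contradicts Proposition 4(ii).

*Step 3: the first steps from zero.* It suffices to show that every sequence of instances with $\delta\to0$ has a subsequence along which (i), (ii) and (iv) eventually hold. Below, $o(1)$ refers to this sequence.

Suppose that $T=(1-\hat y)X^*+o(1)$ for a real number $\hat y$. By (11), $\mathcal B(T)$ is within $o(1)$ of $(1-m\hat y)X^*$ in operator norm. Thus $\sigma_{r+1}(\mathcal B(T))=o(1)$ and $\lambda\mu=o(1)$. The matrix $G(T)-(1-m\hat y)X^*$ has rank at most $2r$, so

$$G(T)=(1-m\hat y)X^*+o(1)\tag{14}$$

in Frobenius norm.

Suppose also that $X=(1-\hat x)X^*+o(1)$ has rank at most $r$, with $|\hat x|\le m$. Then $w_1(X),\dots,w_r(X)$ are bounded, and (2) gives

$$\Delta(G(T),X)=\|X^*\|^2q(\hat x,m\hat y)+o(1).$$

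Pass to a subsequence along which the label of every step stabilizes. By induction, for each fixed $k$,

$$(x_k,y_k,z_{k+1})=-(\hat x_k,\hat y_k,\hat z_{k+1})X^*+o(1),$$

where the hatted numbers form a scalar exact run with $\hat x_0=\hat y_0=1$. The condition $|\hat x_k|\le m$ holds for $k\ge1$, because $\hat x_1=m$ and accepted steps do not increase $|\hat x_k|$.

For ISVTA, (14) gives $x_k=-m^kX^*+o(1)$. Once $\|x_k\|\le\xi$, (13) and Proposition 1 give $\|x_{k+1}\|\le(m+\kappa+4\xi)\|x_k\|$. For small $\xi$ and $\delta$, this proves (i).

If $a>1/2$, the scalar run tends to zero by Proposition 2(i). Thus $s_k$ is as small as we wish at some fixed step, for all late instances. Step 1 and Proposition 4(i) then prove (ii), as in Theorem 1(i).

*Step 4: counting acceptances.* Let $a<1/2$. By (6) and Propositions 2(i) and 4(ii), every scalar exact run from $(1,1)$ reaches (9) with $c=1-2a$. Its labels are forced afterwards. By König's lemma there are only finitely many such runs.

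Let $K(a)$ be an upper bound for their numbers of acceptances. Every final value satisfies

$$\hat x\ge(1-a)(1-2a)^{K(a)-1}>(1-2a)^{K(a)}.\tag{15}$$

Now let $a\le2/5$, and put $v_k=(\hat x_k-\hat z_{k+1})/(a\hat x_k)$. Then $q(\hat x_k,\hat z_{k+1})=a^2\hat x_k^2v_k(v_k-2)$. We have $v_0=1$ and

$$v_{k+1}=\begin{cases}1+\beta_kv_k\dfrac{1-a}{1-av_k}&\text{if step }k\text{ is accepted},\\[2mm]1+\theta_k(1-a)v_k&\text{if step }k\text{ is rejected}.\end{cases}\tag{16}$$

To three decimals, $(\beta_1,\beta_2,\beta_3,\beta_4)=(0.282,0.434,0.531,0.599)$, and $\theta_4>0.85$. The fraction in (16) is at least 1, because $v_k\ge1$. Successively,

$$v_1=1,\qquad1.28<v_2<1.29,\qquad1.55<v_3<1.71,\qquad v_4>1.82.$$

Steps 0 to 3 are therefore accepted. If step 4 is accepted, then $v_5>2.07$. A rejected step $k\ge4$ has $v_k\ge2$, and hence $v_{k+1}\ge1+0.85\cdot0.6\cdot2>2$. So every step $k\ge5$ is rejected, and $K(a)=5$ is valid.

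*Step 5: the matrix iteration never moves again.* Let $\bar X$ be the matrix iterate just after the last acceptance of the scalar run. Put $\bar x=\bar X-X^*=-\hat xX^*+o(1)$, so that $P^\perp\bar x=o(1)$. Let $h_k=(1-\theta_{k-1})\|\bar x\|$.

Fix a small $\xi$. By Step 3 and Proposition 2(i), there is a fixed $k$ such that, in all late instances, step $k-1$ is rejected and

$$X^k=\bar X,\qquad\|z_k\|\le\xi/2,\qquad h_k\le a\xi/4.\tag{17}$$

We show that this state persists. We have $y_k=\theta_{k-1}z_k+(1-\theta_{k-1})\bar x$, and hence $\|P^\perp y_k\|\le2\|z_k\|^2+o(1)h_k$. For small $\xi$ and $\delta$, (13) gives

$$\|z_{k+1}-my_k\|\le\frac a{16}(\|z_k\|+h_k).\tag{18}$$

Therefore

$$\|z_{k+1}\|\le(1-a/2)(\|z_k\|+h_k)\le\xi/2.\tag{19}$$

The first $r$ weights at $\bar X$ are bounded. Thus (2) and (12) give, uniformly in $k$,

$$\Delta(Z^{k+1},\bar X)=(1-2a)\|\bar x\|^2+O(\xi)+o(1).$$

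By (15), this is positive for small $\xi$. Step $k$ is rejected, and (17) holds at $k+1$. So AISVTA stays at $\bar X$ forever, and (15) gives the error bound.

Finally, fix an instance and let $k\to\infty$, so that $h_k\sim\|\bar x\|/k$. By (19), $\|z_k\|\le3h_k/a$ for large $k$. For $\zeta_k=\langle z_k,\bar x\rangle/\|\bar x\|$, inequality (18) then gives

$$\zeta_{k+1}\ge m\theta_{k-1}\zeta_k+\frac m2h_k.$$

The negative part of $\zeta_k$ decays geometrically, so $\|z_{k+1}\|\ge mh_k/2-O(m^k)$. Hence $\|z_k\|=\Theta(1/k)$. ■

The last estimate shows that returning the candidate in place of the iterate does not restore acceleration. The candidates converge sublinearly on instances where ISVTA converges linearly.

## V. Applications

In this section $X^*$ is $n\times n$, the parameters $r,p,\chi$ are fixed, and $n\to\infty$. We assume $\|X^*\|\le\chi\sigma$ and $\epsilon_{r+1}\le\delta\sigma$, with $\delta$ as in Theorem 3. All statements hold with probability tending to one.

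### A. Matrix Completion

Let each entry be observed independently with a fixed probability $\pi\in(0,1]$, so that $\mathcal A=\mathcal P_\Omega$, and fix $\mu\in(0,1)$. Assume $\|P_Ue_i\|^2,\|P_Ve_j\|^2\le\nu r/n$ for all $i,j$ and a fixed $\nu$.

By [18, Theorems 4.1 and 6.3], there is an absolute constant $C$ such that

$$\|P\mathcal P_\Omega P-\pi P\|_2\le C\sqrt{\frac{\pi\nu r\log n}n},\qquad\|\mathcal P_\Omega(X^*)-\pi X^*\|_2\le C\sqrt{\pi n\log n}\,\max_{i,j}|X^*_{ij}|.$$

Since $\max|X^*_{ij}|\le\chi\sigma\nu r/n$, condition (11) holds with $a=\mu\pi$.

Theorem 3 therefore places the transition at $\mu\pi=1/2$. When fewer than half of the entries are observed, every permitted fixed step size is on the failing side. TABLE II lists the limiting outcome from zero as $\delta\to0$, evaluated from (16).

TABLE II. LIMITING OUTCOME OF AISVTA STARTED AT ZERO

| $a$ | 0.05 | 0.10 | 0.25 | 0.40 |
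|---|---|---|---|---|
| Accepted steps | 5 | 5 | 4 | 4 |
| Final relative error | 0.71 | 0.48 | 0.23 | 0.06 |

### B. Gaussian Measurements

Let $\mathcal A$ have $N=\lfloor\pi n^2\rfloor$ rows with independent standard normal entries, where $\pi>0$ is fixed. Take $\mu=\mu_0/\|\mathcal A\|_2^2$ with a fixed $\mu_0\in(0,1)$.

For each fixed $\delta'>0$, the ratio $\|\mathcal A(Y)\|^2/(N\|Y\|^2)$ is within $\delta'$ of 1 for all nonzero $Y$ of rank at most $2r$ [19, Theorem 2.3]. Moreover, $\|\mathcal A\|_2^2/n^2\to(1+\sqrt\pi)^2$ [20].

Tangent matrices have rank at most $2r$, which gives the first condition in (11). Polarization against rank-one matrices gives the second. Both hold with

$$a=\frac{\mu_0\pi}{(1+\sqrt\pi)^2}.$$

For $\pi\le1$ we have $a<1/4$. Thus, at every fixed compression ratio, AISVTA started at zero moves at most five times, while ISVTA recovers $X^*$.

## VI. Conclusion

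In the settings studied here, testing the surrogate makes the convergence of Nesterov's scheme depend on whether the plain method removes more than half of the error at each step. Below that threshold, AISVTA can freeze on problems that ISVTA solves at a linear rate. In noiseless random completion with the rank-adaptive rule and small smoothing, this is the typical outcome from zero. Other choices of candidates have limited room to help: near a nondegenerate attracting fixed point, the monitor restricts fixed-rank sequences to the rate $\max\{2\rho_--1,0\}$.

Two questions remain open. We have not treated the boundary cases $\rho_+=1/2$ and $a=1/2$. We also do not know whether Theorem 1(iii) holds under the single assumption $\rho_->1/2$, since our proof needs either a narrow spectrum or $\rho_-\ge10/11$.
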